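# Imputing the Hidden Graph under Differential Privacy: Polynomial Mixing for Any Number of Dyadic Terms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu and Miklau fit exponential random graph models (ERGMs) to noisy statistics by treating the private graph as a hidden variable. We ask how far the cost of this inference can be reduced for dyad-independent models, when the privacy budget $\epsilon$ is divided among the terms as in their work.

With $N$ dyads and $d$ terms, both of their Markov chains can need $\Omega(N^{d/2})$ steps to mix, for fixed $d$ and $\epsilon\le d$. We prove that, at any fixed parameter vector, updating one dyad at a time has relaxation time $O_\epsilon(N^{\eta(\epsilon)})$. The bound is independent of the number of terms, the division of the budget and the released values. The exponent tends to the optimal value 1 as $\epsilon\to0$. The result also holds for the Euclidean norm mechanism in any dimension. For every fixed $\epsilon$, the noise-aware likelihood can therefore be approximated in polynomial time. In contrast, sampling the parameters from their posterior is NP-hard in the worst case.

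**Keywords:** Differential privacy; Exponential random graph model; Mixing time

## 1. INTRODUCTION

An analyst who receives noisy statistics of a network can account for the noise by averaging over all networks that might have produced them. Lu and Miklau [18] introduced this approach for ERGMs and reported gains over treating the release as exact. Their experiments used two terms per model. Models with covariates can have many more, such as one term for each pair of departments in an organization.

Additional terms are harmless in a dyad-independent model without privacy, which is a logistic regression. Conditioning on a noisy release, however, couples all the dyads. The noise can be far smaller than the natural fluctuation of the statistics, so the hidden graph must nearly satisfy $d$ linear equations. Privacy ensures that a single-dyad proposal is accepted with probability at least $e^{-\epsilon}$ [14], but frequent acceptance does not imply rapid mixing.

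We show that dividing the budget among the terms does imply rapid mixing, however many terms there are.

**Contributions**

- We prove a polynomial relaxation bound for the hidden graph of any dyad-independent ERGM, given its parameters and a fixed total budget (Section 3). It covers Laplace noise, other log-concave and log-Lipschitz scalar noise, and the Euclidean mechanism. It yields an approximation scheme for the noise-aware likelihood.
- We show that samplers which only propose whole graphs from the model, including Algorithms 2 and 3 of [18], can need $\Omega(N^{d/2})$ steps on typical releases (Section 4.1).
- We show that the improvement cannot extend to worst-case sampling of the parameters under a uniform prior, unless NP = RP (Section 4.2).

The upper bound does not cover dyad-dependent terms such as the alternating statistics. Nothing here uses the chain mechanism of [18], which its authors withdrew in a revised version.

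## 2. BACKGROUND

### 2.1 Dyad-independent models

A graph is a vector $x=(x_e)$ indexed by $N$ node pairs, or *dyads*. For simple graphs $x_e\in\{0,1\}$. Our upper bound allows any finite set of values, so it also covers reciprocity, valued ties and tables of independent records.

A term is *additive* if $f_j(x)=\sum_e f_{je}(x_e)$. When all terms are additive, the ERGM $p(x|\theta)\propto\exp(\theta\cdot f(x))$ is a product distribution and is called *dyad-independent*.

### 2.2 Private releases

Write $\|\cdot\|$ for the Euclidean norm, and let $\mathsf{GS}_j$ be the largest change in $f_j$ caused by one dyad. For budgets with $\sum_j\epsilon_j=\epsilon$, the release

$$p(\tilde y|x)\propto\exp\Big(-\sum_{j=1}^d\frac{\epsilon_j}{\mathsf{GS}_j}\|\tilde y_j-f_j(x)\|\Big)\tag{1}$$

is $\epsilon$-differentially private by composition. For scalar terms this is the Laplace release of [18, Example 4.1]. For a vector-valued term it is the Euclidean case of the $K$-norm mechanism [11]. Throughout, $\epsilon$ denotes this sum of budgets, which can exceed the actual privacy loss.

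The noise-aware likelihood is $p(\tilde y|\theta)=\sum_xp(\tilde y|x)p(x|\theta)$. After rescaling the terms, the law $p(x|\theta,\tilde y)$ of the hidden graph has the following form.

**Definition 2.1** (Additive posterior). An *additive posterior with budget $\epsilon$* is a distribution

$$\mu(x)\propto\prod_ep_e(x_e)\cdot\exp\Big(-\sum_j\Big\|y_j-\sum_eh_{je}(x_e)\Big\|\Big),$$

where $p_e>0$, $\|h_{je}(\alpha)-h_{je}(\alpha')\|\le\epsilon_j$ for all $e,\alpha,\alpha'$, and $\sum_j\epsilon_j\le\epsilon$. The number of terms and their dimensions are finite but otherwise arbitrary.

This class is closed under conditioning on the values of some dyads.

### 2.3 The Gibbs sampler

The Gibbs sampler picks a uniformly random dyad and resamples it given the rest. Its *relaxation time* is the least $\tau$ such that, for all functions $F$,

$$\operatorname{Var}_\mu F\le\frac{\tau}{N}\sum_e\mathbb E_\mu\operatorname{Var}(F\mid x_{-e}).$$

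A nonconstant function of one dyad shows that $\tau\ge N$. Below, $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic operations.

## 3. SAMPLING THE HIDDEN GRAPH

We state the results here and give the proofs in the Appendix.

### 3.1 A bound that depends only on the budget

**Theorem 3.1.** *There is a function $\eta=\eta(\epsilon)$, with $1\le\eta\le C(1+\epsilon)^8$ and $\eta\to1$ as $\epsilon\to0$, such that the Gibbs sampler of every additive posterior with budget $\epsilon$ on $N$ dyads has relaxation time at most*

$$\tau_*=3\eta\,e^{3\epsilon\eta}N^{\eta}.$$

**Corollary 3.2.** *Fix $\epsilon$. Consider a dyad-independent ERGM released by (1). Any scalar term may instead receive additive noise with density $e^{-V_j}$, where $V_j$ is convex, $(\epsilon_j/\mathsf{GS}_j)$-Lipschitz and efficiently computable. For every $\theta$, $\tilde y$ and $\delta\in(0,1)$:*

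1. *The Gibbs sampler, started from $p(\cdot|\theta)$, is within total variation $\delta$ of $p(\cdot|\theta,\tilde y)$ after $\lceil\tau_*(\epsilon N+\log(1/\delta))\rceil$ steps.*
2. *With probability $1-\delta$, we can compute $p(\tilde y|\theta)$ to relative error $\delta$ in time polynomial in the input size and $1/\delta$.*
3. *For a prior given as an explicit finite list, we can sample $p(\theta,x|\tilde y)$ to total variation $\delta$ in time polynomial in the input size and $1/\delta$.*

### 3.2 Reduction to random signs

Theorem 3.1 follows from a bound on correlations, known as spectral independence [2].

**Lemma 3.3.** *Under an additive posterior with budget $\epsilon$, all real functions $u_e$ satisfy*

$$\operatorname{Var}\sum_eu_e(x_e)\le\eta(\epsilon)\sum_e\operatorname{Var}u_e(x_e).$$

To prove it, we draw two graphs independently and reveal the two values at each dyad, without saying which graph has which. The remaining randomness is a vector of signs. Its law does not involve the $p_e$, and it is symmetric.

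**Definition 3.4** (Paired system). A *paired system with budget $\epsilon$* is a finite multiset of triples $(A_j,y_j,\epsilon_j)$ that is unchanged when every $y_j$ is negated. The columns of the matrix $A_j$ have norm at most $\epsilon_j>0$, and $\sum_j\epsilon_j\le\epsilon$. Its weight is

$$g(v)=\exp\Big(-\sum_j\|y_j-A_jv\|\Big),\qquad v\in\mathbb R^N.$$

**Theorem 3.5.** *Let $\sigma$ be uniform on $\{-1,1\}^N$. For every paired system with budget $\epsilon$ and every $u\in\mathbb R^N$,*

$$\mathbb E[e^{u\cdot\sigma}g(\sigma)]\le K(\epsilon)\,e^{\|u\|^2/2}\,\mathbb E[g(\sigma)],$$

*where $\log K(\epsilon)\le C(1+\epsilon)^8$ and $K(\epsilon)\to1$ as $\epsilon\to0$.*

For a Gaussian vector in place of $\sigma$, log-concavity gives this inequality with $K=1$. The difficulty is that both expectations can be exponentially small, so we need a multiplicative comparison of signs with Gaussians. We write $g$ as a mixture of Gaussian functions and replace one coordinate at a time. The losses are governed by the squared leverage scores of the columns, whose sum we bound using the budget alone.

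## 4. LOWER BOUNDS

Both results use simple graphs and scalar additive terms, released by (1) with $\epsilon_j=\epsilon/d$.

### 4.1 Whole-graph proposals

A *whole-graph sampler* starts at a graph determined by $\tilde y$. At each step it chooses $\theta'$, using $\tilde y$ and its history, and draws a fresh graph from $p(\cdot|\theta')$. Its current graph is always the initial graph or one of these draws. Algorithms 2 and 3 of [18] have this form for every proposal distribution.

**Theorem 4.1.** *Let $\epsilon\le d$ and $L=\lfloor N/d\rfloor\ge C\log(2d)$. Let $f_1,\dots,f_d$ count the edges in $d$ disjoint sets of $L$ dyads. Draw $\theta$ from any prior on $[-1,1]^d$, and then draw a graph and its release. With probability at least $0.95$ over $\tilde y$, the current graph of every whole-graph sampler is at total variation at least $1/2$ from $p(x|\tilde y)$ at all steps*

$$t\le\frac14\Big(\frac{\epsilon\sqrt L}{2200\,d}\Big)^d.$$

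At fixed $\epsilon$, this is $\Omega(N^{d/2})$ for fixed $d$, and $\exp(\Omega(N^{1/4}\log N))$ for $d=\lfloor N^{1/4}\rfloor$. It includes finite priors, for which Corollary 3.2 samples the same posterior in polynomial time. The bound concerns the state of the chain; its $\theta$ coordinate alone may converge sooner.

### 4.2 The posterior of the parameters

Without noise, a uniform prior on a cube gives a log-concave posterior. With noise, even a tractable likelihood does not make the posterior tractable.

**Theorem 4.2.** *Fix $\epsilon>0$. Unless NP = RP, no polynomial-time algorithm, given a dyad-independent model and $\tilde y$, samples $p(\theta|\tilde y)$ to total variation $1/2$ under the uniform prior on $[-1,1]^d$. This holds even when $\tilde y=f(x_0)$ for some graph $x_0$.*

The graph $x_0$ in our reduction is not typical of the model, so this is a worst-case statement.

## 5. RELATED WORK

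Inference that models the privacy mechanism goes back to Williams and McSherry [21]. Later methods include rejection sampling [10], large-sample approximations [4, 5], and missing-data methods for ERGMs under randomized response [16]. The closest algorithm is that of Ju, Awan, Gong and Rao [14], who update hidden records one at a time. They bound its acceptance probability and give conditions for geometric ergodicity. Single-site updating is thus established practice, and our contribution is the mixing bound. We know of no earlier bound for this setting that is polynomial in $N$ uniformly over the number of terms.

Among related sampling results, Morris and Sinclair [20] treat a fixed number of knapsack constraints. Koehler, Lee and Risteski [17] treat Ising models at a cost exponential in the number of outlying eigenvalues. Mikulincer and Sohn [19] use Gaussian approximation to prove fast mixing with one negative outlier. Theorem 3.1 restricts the total budget and places no restriction on rank.

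Our proof borrows duplicate variables [9], Gaussian scale mixtures [3], Lindeberg's replacement method and the local-to-global argument [1, 2]. The martingale in Lemma A.2 is inspired by stochastic localization [8].

## 6. CONCLUSION AND FUTURE WORK

For dyad-independent models with a fixed budget divided among the terms, the sum over hidden graphs can be approximated in polynomial time, whatever the number of terms. Whole-graph proposals cannot mix at this speed, and worst-case sampling of the parameters remains hard. We have not optimized $\eta$, and we do not know whether the relaxation time is always $O_\epsilon(N)$. Extending the upper bound to alternating statistics is another natural goal.

## 7. REFERENCES

[1] V. Alev and L. C. Lau. Improved analysis of higher order random walks and applications. In *STOC*, 2020.

[2] N. Anari, K. Liu, and S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. In *FOCS*, 2020.

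[3] D. Andrews and C. Mallows. Scale mixtures of normal distributions. *JRSS B*, 1974.

[4] J. Awan, X. Chen, and R. Molinari. Large-sample Bayesian approximations for privatized data. arXiv:2604.24817, 2026.

[5] G. Bernstein and D. Sheldon. Differentially private Bayesian inference for exponential families. In *NeurIPS*, 2018.

[6] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

[7] C. Dellacherie and P.-A. Meyer. *Probabilities and Potential B*. North-Holland, 1982.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[9] J. Ginibre. General formulation of Griffiths' inequalities. *Comm. Math. Phys.*, 1970.

[10] R. Gong. Exact inference with approximate computation for differentially private data via perturbations. *J. Privacy and Confidentiality*, 2022.

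[11] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[12] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.

[13] M. Jerrum and A. Sinclair. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.

[14] N. Ju, J. Awan, R. Gong, and V. Rao. Data augmentation MCMC for Bayesian inference from privatized data. In *NeurIPS*, 2022.

[15] R. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[16] V. Karwa, P. Krivitsky, and A. Slavković. Sharing social network data: differentially private estimation of exponential family random graph models. *JRSS C*, 2017.

[17] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

[18] W. Lu and G. Miklau. Exponential random graph estimation under differential privacy. In *KDD*, 2014. Revised version on the second author's website.

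[19] D. Mikulincer and Y. Sohn. Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803, 2025.

[20] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 2004.

[21] O. Williams and F. McSherry. Probabilistic inference and differential privacy. In *NIPS*, 2010.

## APPENDIX

## A. PROOF OF THEOREM 3.5

Let $G$ be a standard Gaussian vector in $\mathbb R^N$ and $\gamma$ a standard Gaussian scalar. We use two standard facts.

- **(F1)** Convolution preserves log-concavity. If a distribution has a log-concave density relative to the law of $G$, each coordinate has variance at most 1 [6].
- **(F2)** Let $M$ be a continuous $L^2$-bounded martingale with $M_0=0$. Suppose $X\ge0$ and $\mathbb E[(M_\infty-M_t)^2|\mathcal F_t]\le\mathbb E[X|\mathcal F_t]$ for all $t$. Then $\mathbb EM_\infty^{2p}\le C\,\mathbb EX^p$ for $p=2,3$. This is the Burkholder–Davis–Gundy inequality combined with the Garsia–Neveu bound $\mathbb E\langle M\rangle_\infty^p\le p^p\mathbb EX^p$ [7].

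### A.1 A Gaussian mixture

For $a\ge0$ define

$$\varphi_a(r)=\sqrt{2/\pi}\int_a^\infty e^{-s^2/2-r^2/(2s^2)}\,ds.$$

Then $\varphi_0(r)=e^{-|r|}$. The substitution $s^2\mapsto s^2+a^2$ shows that $e^{a^2/2}\varphi_a$ is the convolution of $\varphi_0$ with $N(0,a^2)$. So $\varphi_a$ is even and log-concave.

As a density in $s$, the integrand is the density of $|\gamma|$ times a nondecreasing function. After normalization it therefore stochastically dominates $|\gamma|$, and

$$\varphi_a/\varphi_0\ge\Pr(|\gamma|\ge a)=e^{-a^2/2}\,\mathbb Ee^{-a|\gamma|}\ge e^{-a-a^2/2}.$$

Fix $D\ge1$, to be chosen later, and let $g_D(v)=\prod_j\varphi_{D\epsilon_j}(\|y_j-A_jv\|)$. This function is log-concave, and it is even by pairing. Moreover,

$$e^{-D\epsilon-D^2\epsilon^2/2}g\le g_D\le g.\tag{2}$$

We have $g_D=\int q_s\,\omega(ds)$, where

$$q_s(v)=\exp\Big(-\sum_j\frac{\|y_j-A_jv\|^2}{2s_j^2}\Big)$$

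and $\omega$ is the product of half-normal laws restricted to $s_j\ge D\epsilon_j$.

Define probability laws $\mathbb P_\pm$ and $\mathbb P_G$ on pairs $(v,s)$ as follows. Take the law of $\sigma$ or of $G$, respectively, multiply by $e^{u\cdot v}q_s(v)\,\omega(ds)$, and normalize.

Let $B$ stack the matrices $A_j/s_j$. Under $\mathbb P_G$, given $s$, the vector $v$ is Gaussian with covariance $\Gamma=(I+B^TB)^{-1}$. Call its mean $m$. Define the following functions of $s$:

$$\kappa_j=\frac{\epsilon_j}{s_j},\qquad \rho=\sum_j\kappa_j^2,\qquad T_j=\frac{\operatorname{tr}(A_j\Gamma A_j^T)}{s_j^2},\qquad Y=\sum_j\kappa_j\sqrt{T_j}.$$

**Leverage scores.** Let $a_k$ be column $k$ of $B$, and put

$$H_k=\Big(I+\sum_{i>k}a_ia_i^T\Big)^{-1},\qquad\ell_k=a_k^TH_ka_k,\qquad\chi_k=1-\Gamma_{kk}.$$

We claim that

$$\ell_k\le\rho,\qquad\chi_k\le\frac{\ell_k}{1+\ell_k},\qquad\sum_k\frac{\ell_k^2}{1+\ell_k}\le Y^2.\tag{3}$$

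The first bound follows from $\|a_k\|^2\le\rho$. With $b_k=H_ka_k/\sqrt{1+\ell_k}$, the Sherman–Morrison formula gives $H_k-H_{k-1}=b_kb_k^T$. Hence $\chi_k=a_k^TH_0a_k\le a_k^TH_{k-1}a_k=\ell_k/(1+\ell_k)$.

Telescoping gives $\sum_kb_kb_k^T=I-H_0=B\Gamma B^T$. So the $j$-th blocks $b_{jk}$ of the vectors $b_k$ satisfy $\sum_k\|b_{jk}\|^2=T_j$. Since

$$\frac{\ell_k}{\sqrt{1+\ell_k}}=a_k\cdot b_k\le\sum_j\kappa_j\|b_{jk}\|,$$

Minkowski's inequality gives the third bound.

### A.2 Bounds on the scales

**Lemma A.1.** *For every $u$:*

1. *Under both laws, $\mathbb E\rho\le2\epsilon/D$, and $\mathbb Ee^{\lambda\rho}\le e^{4\lambda\epsilon/D}$ for $0\le\lambda\le D^2$.*
2. *$\mathbb E_G\exp(\lambda Y-2\lambda^2\rho)\le e^{C\lambda\epsilon}$ for all $\lambda\ge0$.*

*Proof.* Given $v$, the $s_j$ are independent and stochastically dominate $|\gamma|$. Thus $\Pr(\kappa_j\ge t\mid v)\le\epsilon_j/t$. As $\kappa_j\le1/D$, integration gives $\mathbb E[\kappa_j^2|v]\le2\epsilon_j/D$. Part 1 follows, using $e^z\le1+2z$ on $[0,1]$.

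For part 2, let $A$ and $y$ stack the $A_j$ and $y_j$, and let $S$ be block diagonal with blocks $s_j^2I$. The law of $s$ under $\mathbb P_G$ is proportional to

$$\sqrt{\det\Gamma}\;\exp\Big(-\tfrac12(y-Au)^T(S+AA^T)^{-1}(y-Au)\Big)\,\omega(ds).$$

Fix all scales except $s_j$, which we abbreviate to $s$. Let $w_i^2$ be the eigenvalues of $A_j\Gamma_{-j}A_j^T$, where $\Gamma_{-j}$ is defined with block $j$ omitted. Put

$$J(s)=\prod_i(1+w_i^2/s^2)^{-1/2},\qquad \pi_i=\frac{w_i^2}{w_i^2+s^2}.$$

Then $T_j=T(s):=\sum_i\pi_i$. The conditional density of $s$ is proportional to $W(s)=J(s)Q(s)e^{-s^2/2}$, where $Q\ge0$ is bounded and nondecreasing. We show that for *every* such $Q\not\equiv0$ and every $t\ge0$,

$$\mathbb E_W e^Z\le e^{Ct},\qquad Z=t\sqrt T/s-2t^2/s^2.\tag{4}$$

We have $Z\le T/8$ and $e^Z\le1+Z_+e^{Z_+}$. Therefore

$$e^Z\le e^{4t}+t\,\frac{\sqrt T}{s}\,e^{T/8}\,\mathbf 1[T\ge16s^2].$$

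So it suffices to bound $\int_{T\ge16s^2}\sqrt Te^{T/8}W\,ds/s$ by $C\int W$. Direct calculation gives

$$sJ'=TJ,\qquad T(2s)\ge T(s)/4,\qquad\frac{J(2s)}{J(s)}=\prod_i(1-\tfrac34\pi_i)^{-1/2}\ge e^{3T/8}.$$

We split the integral into three ranges.

- If $s\ge1$ and $T\ge16s^2$, then $W(2s)\ge e^{T/4}W(s)$. The integrand is at most $2W(2s)$, and contributes at most $\int W$.
- If $s<1$ and $T\ge1/2$, then $\sqrt Te^{T/8}J(s)\le6T(2s)J(2s)$. By $sJ'=TJ$, this range contributes at most $6Q(1)J(2)$.
- If $s<1$ and $T<1/2$, then $sT'=-2\sum_i\pi_i(1-\pi_i)\le-T$. Hence $\int\sqrt T\,ds/s\le\sqrt2$ over this range, which contributes at most $2Q(1)J(2)$.

Since $\int_2^3W\ge e^{-9/2}Q(1)J(2)$, inequality (4) follows.

Now let $\Phi_i=\exp(\lambda\kappa_i\sqrt{T_i}-2\lambda^2\kappa_i^2)$. For $i\ne j$, this is bounded and nondecreasing as a function of $s_j$, because $\Gamma\preceq I$ increases with $s_j$. We may therefore absorb $\prod_{i<j}\Phi_i$ into $Q$. Applying (4) with $t=\lambda\epsilon_j$ gives

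$$\mathbb E_G\prod_{i\le j}\Phi_i\le e^{C\lambda\epsilon_j}\,\mathbb E_G\prod_{i<j}\Phi_i.$$

Induction on $j$ completes the proof. □

### A.3 Bounds on the means

**Lemma A.2.** *If $u=0$, then $\mathbb E_Gm_k^{2p}\le C\,\mathbb E_G\chi_k^p$ for $p=2,3$.*

*Proof.* We reveal the scales continuously while preserving log-concavity. Take independent Brownian motions $X_j$ started at 1, independent of $G$, with filtration $\mathcal F_t$. Let $\tau_j$ be the time at which $X_j$ hits 0. Then $s_j=\tau_j^{-1/2}$ is half-normal. Set $\bar\tau_j=(D\epsilon_j)^{-2}$, and reweight the probability space by $\mathcal L(G)$, where

$$\mathcal L(v)=q_s(v)\prod_j\mathbf 1[\tau_j\le\bar\tau_j].$$

After normalization, $(G,s)$ has law $\mathbb P_G$.

Given $\mathcal F_t$, the density of $G$ relative to the standard Gaussian is proportional to $\mathbb E[\mathcal L(v)|\mathcal F_t]$, computed before reweighting. This is a product over $j$. With $r=\|y_j-A_jv\|$, each factor that is not identically zero equals

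$$e^{-\tau_jr^2/2}\quad\text{if }\tau_j\le t,\qquad\quad e^{-tr^2/2}\,\varphi_{X_j(t)/\sqrt{\bar\tau_j-t}}\big(X_j(t)\,r\big)\quad\text{if }\tau_j>t.$$

The second expression holds because the remaining hitting time has the law of $X_j(t)^2/\gamma^2$. Both expressions are log-concave and nonincreasing in $r\ge0$, hence log-concave in $v$. By (F1), $\operatorname{Var}(G_k|\mathcal F_t)\le1$ under the reweighted law.

Under that law, let $M_t=\mathbb E[G_k|\mathcal F_t]$. It is continuous, being a ratio of two martingales of the original Brownian filtration, with almost surely positive denominator. Also $M_\infty=m_k$, and $M_0=0$ because $g_D$ is even. By the law of total variance,

$$\mathbb E[(M_\infty-M_t)^2|\mathcal F_t]=\operatorname{Var}(G_k|\mathcal F_t)-\mathbb E[\Gamma_{kk}|\mathcal F_t]\le\mathbb E[\chi_k|\mathcal F_t].$$

Now apply (F2). □

### A.4 Replacing Gaussians by signs

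Fix $s$ and let $F(v)=e^{u\cdot v}q_s(v)$. Put $F_k=\mathbb EF(v_1,\dots,v_k,G_{k+1},\dots,G_N)$. The quadratic part of $\log F_k$ is $-\frac12z^TH_kz$, where $z=\sum_{i\le k}a_iv_i$. So, as a function of $v_k$,

$$F_k\propto\exp(t_kv_k-\ell_kv_k^2/2),$$

with $t_k$ affine in $v_1,\dots,v_{k-1}$. The average of $F_k$ over $v_k=\pm1$ is $e^{R(t_k,\ell_k)}F_{k-1}$, where

$$R(t,\ell)=\log\cosh t-\frac\ell2+\frac12\log(1+\ell)-\frac{t^2}{2(1+\ell)}.$$

Let $\mathbb Q_s$ draw signs in order, choosing $v_k$ with probability proportional to $e^{t_kv_k}$. Multiplying the conditional probabilities gives $\mathbb Q_s(v)=2^{-N}F(v)e^{-\sum_kR(t_k,\ell_k)}/F_0$. Therefore

$$\frac{\mathbb EF(\sigma)}{\mathbb EF(G)}=\mathbb E_{\mathbb Q_s}\exp\sum_kR(t_k,\ell_k).\tag{5}$$

There is an absolute constant $C_0\ge1$ such that, for $0\le\ell\le1$,

$$-t^4/12-\ell^2/4\le R(t,\ell)\le C_0\ell^2.\tag{6}$$

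The lower bound uses $\log\cosh t\ge t^2/2-t^4/12$ and $\log(1+\ell)\ge\ell-\ell^2/2$. For $|t|\ge4$ we have $R\le|t|-t^2/4\le0$. For $|t|\le4$ we have $\log\cosh t\le t^2/2-ct^4$ with an absolute $c>0$, so $R\le\ell t^2/2-ct^4\le\ell^2/(16c)$.

**Upper comparison.** Let $\mathcal E$ be the event $\rho\le1/(64C_0)$. On $\mathcal E$, the ratio (5) is at most $e^{2C_0Y^2}$, by (3) and (6). Integrating over $s\in\mathcal E$ gives

$$\frac{\mathbb E[e^{u\cdot\sigma}g_D(\sigma)]}{\mathbb E[e^{u\cdot G}g_D(G)]}\le\frac{\mathbb E_G[e^{2C_0Y^2};\mathcal E]}{\mathbb P_\pm(\mathcal E)}.\tag{7}$$

Since $e^{4C_0Y^2}\le\mathbb E_\gamma e^{\sqrt{8C_0}|\gamma|Y}$, part 2 of Lemma A.1 gives

$$\mathbb E_G[e^{4C_0Y^2};\mathcal E]\le\mathbb E_\gamma e^{C\epsilon|\gamma|+\gamma^2/4}\le Ce^{C\epsilon^2}.\tag{8}$$

**Lower comparison.** Take $u=0$ and suppose $\rho\le1$. Put $\nu_k=t_k/(1+\ell_k)$. Under $N(m,\Gamma)$, the differences $v_k-\nu_k$ are independent centered Gaussians with variances $1/(1+\ell_k)$. They are related to $v$ by an invertible triangular affine map. So there are coefficients $c_{ki}$, depending only on $s$, such that for all $v\in\mathbb R^N$,

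$$\nu_k=m_k+\sum_{i<k}c_{ki}(v_i-\nu_i).$$

From $1\ge\Gamma_{kk}=\frac1{1+\ell_k}+\sum_{i<k}\frac{c_{ki}^2}{1+\ell_i}$ we get $\sum_{i<k}c_{ki}^2\le2\ell_k$.

Now draw $s$ from $\mathbb P_G$ and then $v$ from $\mathbb Q_s$. Define

$$\xi_k=\sum_{i<k}c_{ki}(v_i-\tanh t_i),\qquad z_k=|m_k|+|\xi_k|+\sqrt{2\ell_k}.$$

Given $s$, the variable $\xi_k$ is a sum of martingale differences bounded by $2|c_{ki}|$. When $\rho\le1$, Azuma's inequality gives $\mathbb E[\xi_k^{2p}|s]\le C\ell_k^p$ for $p=2,3$. With Lemma A.2 and (3), this yields

$$\mathbb E\Big[\sum_kz_k^4;\,\rho\le1\Big]\le C\,\mathbb E_GY^2,\qquad\mathbb E\Big[\sum_kz_k^6;\,\rho\le1\Big]\le C\,\mathbb E_G[\rho Y^2].\tag{9}$$

Let $\mathcal G$ be the event that $\rho\le1$ and $\sum_kz_k^6\le1/16$. We claim that $|\nu_k|\le z_k$ for all $k$ on $\mathcal G$. Assume this for $i<k$. Then $\beta_i=\tanh t_i-\nu_i$ satisfies

$$|\beta_i|\le|t_i|^3/3+\ell_i|\nu_i|\le4z_i^3,$$

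so $\sum_{i<k}\beta_i^2\le1$. Since $\nu_k=m_k+\xi_k+\sum_{i<k}c_{ki}\beta_i$, Cauchy–Schwarz proves the claim for $k$.

Thus $|t_k|\le2z_k$ and $\ell_k\le z_k^2/2$ on $\mathcal G$. By (5) and (6),

$$\frac{\mathbb Eg_D(\sigma)}{\mathbb Eg_D(G)}\ge\mathbb E\Big[e^{-2\sum_kz_k^4};\,\mathcal G\Big].\tag{10}$$

### A.5 Choice of the cutoff

By (F1), the function $u\mapsto\mathbb Eg_D(G+u)$ is even and log-concave, so it is largest at 0. Hence

$$\mathbb E[e^{u\cdot G}g_D(G)]\le e^{\|u\|^2/2}\,\mathbb Eg_D(G).$$

Suppose the ratio (7) is at most $K_1$ and the ratio (10) is at least $1/K_2$. By (2), the theorem then holds with $K=e^{D\epsilon+D^2\epsilon^2/2}K_1K_2$.

**All budgets.** Let $\Lambda=1+\epsilon$ and $D=C_1\Lambda^3$, for a large absolute constant $C_1$. Then $\mathbb P_\pm(\mathcal E)\ge1/2$ by Lemma A.1, and (8) gives $K_1\le e^{C\Lambda^2}$.

Apply the two parts of Lemma A.1 with $\lambda=D/\Lambda$ and $\lambda=1/\Lambda$, respectively. Under $\mathbb P_G$ they give $\|\rho\|_{L^4}\le C\Lambda/D$ and $\|Y\|_{L^4}\le C\Lambda$. So the bounds in (9) are at most $C\Lambda^2$ and $C/C_1$, with $C$ independent of $C_1$. By Markov's inequality, with probability at least $1/2$ both $\mathcal G$ and $\sum_kz_k^4\le C\Lambda^2$ hold. Thus $K_2\le e^{C\Lambda^2}$, and $\log K\le C\Lambda^8$.

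**Small budgets.** Let $D=1$ and $\epsilon\to0$. All limits here are uniform in the system and in $u$. By Lemma A.1, $\rho\to0$ in every $L^p$, and $\mathbb E_Ge^{Y-2\rho}\le1+o(1)$. Since $Y\ge0$, it follows that $Y\to0$ in probability. It is also bounded in every $L^p$, so it tends to 0 in every $L^p$.

Now $\mathbb P_\pm(\mathcal E)\to1$, and (8) gives uniform integrability in (7). So we may take $K_1=1+o(1)$. Both bounds in (9) tend to 0, so (10) gives $K_2=1+o(1)$. Hence $K\to1$. □

## B. REMAINING PROOFS FOR SECTION 3

**Proof of Lemma 3.3.** Consider signs with law proportional to the weight of a paired system. Let $w=\mathbb E(u\cdot\sigma)^2$ for a unit vector $u$. By symmetry, convexity of $z\mapsto\cosh\sqrt z$ and Theorem 3.5,

$$\cosh(t\sqrt w)\le Ke^{t^2/2}\quad\text{for all }t.$$

Taking $t=\sqrt w$ gives $w\le2\log(2K)$. Also $w\le2(Ke^{t^2/2}-1)/t^2$ for all $t>0$, and the infimum of this bound tends to 1 as $K\to1$. So $w\le\eta(\epsilon)$ for a function $\eta$ with the properties in Theorem 3.1.

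Draw $x,x'$ independently from $\mu$, and condition on the unordered pairs $\{x_e,x_e'\}=\{\alpha_e,\alpha_e'\}$. Where the two values differ, let $\sigma_e=1$ if $x_e=\alpha_e$, and $\sigma_e=-1$ otherwise. Let $A_j$ have columns $\frac12(h_{je}(\alpha_e)-h_{je}(\alpha_e'))$, and put

$$c_j=y_j-\tfrac12\sum_e\big(h_{je}(\alpha_e)+h_{je}(\alpha_e')\big).$$

The conditional law of $\sigma$ is proportional to the weight of the paired system $(A_j,\pm c_j,\epsilon_j/2)$, which has budget $\epsilon$. Terms with $\epsilon_j=0$ are constant and can be dropped. For $U=\sum_eu_e(x_e)$ we obtain

$$\operatorname{Var}U=\tfrac12\mathbb E(U(x)-U(x'))^2\le\tfrac\eta2\sum_e\mathbb E(u_e(x_e)-u_e(x_e'))^2=\eta\sum_e\operatorname{Var}u_e.\qquad\square$$

**Proof of Theorem 3.1.** For a function $F$, put $u_e=\mathbb E[F|x_e]$. Then $\sum_e\operatorname{Var}u_e=\operatorname{Cov}(F,\sum_eu_e)$. Cauchy–Schwarz and Lemma 3.3 give $\sum_e\operatorname{Var}u_e\le\eta\operatorname{Var}F$. The same holds after conditioning on any set of dyads.

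Let $V_k$ be the expected variance of $F$ given the dyads outside a uniformly random $k$-set. Revealing one more dyad shows that $V_{k-1}\ge(1-\eta/k)V_k$. With $k_0=\min(N,\lceil2\eta\rceil)\le3\eta$,

$$\operatorname{Var}F=V_N\le\exp\Big(\sum_{k=k_0+1}^N\frac\eta{k-\eta}\Big)V_{k_0}\le N^\eta V_{k_0}.$$

On $k_0$ free dyads, the density of the conditional law relative to a product law varies by a factor of at most $e^{\epsilon k_0}$. The product law satisfies the Efron–Stein inequality $\operatorname{Var}F\le\sum_e\mathbb E\operatorname{Var}(F|x_{-e})$. Each term in it is a minimum of mean squared errors, so the inequality transfers to the conditional law with that factor [12]. Averaging over the free set gives

$$V_{k_0}\le e^{\epsilon k_0}\,\frac{k_0}N\sum_e\mathbb E\operatorname{Var}(F|x_{-e}).\qquad\square$$

**Proof of Corollary 3.2.** On the finitely many possible residuals, $V_j$ agrees with its piecewise linear interpolant. That is an affine function plus $\sum_iw_i|r-r_i|$, where $w_i\ge0$ and $\sum_iw_i\le\epsilon_j/\mathsf{GS}_j$. Absorbing the affine part into the $p_e$ gives an additive posterior with budget $\epsilon$. This representation may have exponentially many terms, but it is used only in the analysis, and Theorem 3.1 does not depend on their number.

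The function $V(x)=-\log p(\tilde y|x)$ varies by at most $\epsilon N$. So the starting law has density at most $e^{\epsilon N}$ relative to the posterior. The Gibbs kernel is positive semidefinite, and the standard $L^2$ bound gives part 1.

For part 2 we use the product estimator [13]. Let $M=\lceil\epsilon N\rceil$, and let $\mu_i\propto p(x|\theta)e^{-iV(x)/M}$. Then

$$p(\tilde y|\theta)=\prod_{i=0}^{M-1}\mathbb E_{\mu_i}e^{-V/M}.$$

Part 1 applies to each $\mu_i$, and each integrand varies by a factor of at most $e$. Polynomially many samples therefore estimate every factor to relative error $\delta/(2M)$, with total failure probability at most $\delta$.

For part 3, estimate the likelihood at every listed parameter, draw $\theta$ from the resulting weights, and apply part 1. □

## C. PROOFS FOR SECTION 4

**Proof of Theorem 4.1.** Put $R=400d^2/\epsilon$. Let $\mathcal B$ be the set of graphs with $\|f(x)-\tilde y\|_1\le R$ and all $f_j(x)\in[L/5,4L/5]$.

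The noise has expected $\ell_1$ norm $d^2/\epsilon$, and all edge probabilities lie in $[0.26,0.74]$. By the Markov and Hoeffding inequalities, the true graph lies outside $\mathcal B$ with probability at most $1/200$. Hence, with probability at least $0.95$, the posterior mass of $\mathcal B$ is at least $0.9$. The posterior is invariant under permutations within each set of dyads, so no single graph in $\mathcal B$ has mass above $1/L\le0.1$.

By a volume bound, the $\ell_1$ ball contains at most $(2R+d)^d/d!\le(2200d/\epsilon)^d$ integer points. For $k\in[L/5,4L/5]$ and any $p$, Stirling's bounds give

$$\Pr(\mathrm{Bin}(L,p)=k)\le\sqrt{\frac{L}{2\pi k(L-k)}}\le L^{-1/2}.$$

So each draw lands in $\mathcal B$ with probability at most $(2200d/(\epsilon\sqrt L))^d$, whatever $\theta'$ is. Remove the initial graph from $\mathcal B$. The remaining set has posterior mass at least $0.8$, while the sampler is in it at step $t$ with probability at most $1/4$. □

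**Proof of Theorem 4.2.** Given a digraph with vertices $1,\dots,k$ and $m\ge1$ arcs, it is NP-hard to find an ordering with the maximum number, $\mathrm{OPT}$, of forward arcs [15]. Add isolated vertices until $\beta=\epsilon/(k+1)$ satisfies $\beta m\le1/8$.

*The model.* Assign a separate set of $L\ge16$ dyads to each arc $(a,b)$, and let $X_{ab}$ count its edges. Reserve one further dyad $*$, and use the smallest complete graph with enough dyads. Put $S=2k\lceil\log(32m)\rceil$ and $W=SmL$. The $d=k+1$ terms are the edge density $f_0=\frac1N\sum_ex_e$ and

$$f_a=S\sum_{b:(a,b)\text{ an arc}}X_{ab}-S\sum_{b:(b,a)\text{ an arc}}X_{ba}+Wx_*\qquad(1\le a\le k).$$

Let $\tilde y$ be their values on the complete graph.

*The likelihood.* For $a\ge1$ we have $\mathsf{GS}_a=W$ and $|\tilde y_a-f_a(x)|\le2W$. So $p(\tilde y|x)$ is proportional to $\exp(\beta\sum_{e\ne*}x_e)$, times a factor that varies by at most $e^{3\epsilon}$.

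Let $\psi(t)=1/(1+e^{-t})$. A dyad with log-odds $t$ has $\log\mathbb Ee^{\beta x_e}=\int_0^\beta\psi(t+r)\,dr$. The dyads of arc $(a,b)$ have log-odds $S(\theta_a-\theta_b)+\theta_0/N$. Since $\psi'\le1/4$,

$$\Big|\log p(\tilde y|\theta)-c(\theta_0)-\beta L\,\Psi(\theta)\Big|\le3\epsilon+\frac{\beta L}{32},\qquad\Psi(\theta)=\sum_{(a,b)}\psi\big(S(\theta_a-\theta_b)\big),$$

for some function $c$ of $\theta_0$ alone.

*Concentration.* Place $\theta_1,\dots,\theta_k$ within $1/(4k)$ of the points $0,1/k,\dots,(k-1)/k$, decreasing along an optimal ordering. This event has prior probability $(4k)^{-k}$, and on it $\Psi\ge\mathrm{OPT}-1/32$. Given any $\theta_0$, the posterior probability of $\Psi\le\mathrm{OPT}-1/2$ is therefore at most $e^{6\epsilon}(4k)^ke^{-\beta L/4}$. A polynomially large $L$ makes this at most $0.1$.

*Rounding.* Given $\theta$, order the vertices by decreasing $S\theta_a+\zeta_a$, where the $\zeta_a$ are independent standard Gumbel variables. The expected number of forward arcs is exactly $\Psi(\theta)$. That number is an integer no larger than $\mathrm{OPT}$. So if $\Psi>\mathrm{OPT}-1/2$, the ordering is optimal with probability at least $1/2$.

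A sampler with total variation error $1/2$ thus finds an optimal ordering with probability at least $0.2$, which implies NP = RP. □
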